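# A Base-Two Algorithm for k-Anonymity Parameterized by the Number of Distinct Rows

Claude

*Autonomous unpublished manuscript*

**Abstract.** In k-Anonymity one is given an $n\times m$-matrix and has to suppress at most $s$ entries so that every row occurs at least $k$ times. Bredereck, Nichterlein, Niedermeier, and Philip solved the problem with an exponential factor of $2^{t_{in}t_{out}}\le 2^{t_{in}^2}$, where $t_{in}$ and $t_{out}$ count the distinct input and output rows. We give a deterministic algorithm running in $O(nm)+2^{t_{in}}(t_{in}+s)^{O(1)}$ time, for every $k$ and with or without a prescribed bound on $t_{out}$. The base two is optimal, even for binary matrices, unless the base two can be lowered for CNF-Sat with unrestricted clause width. If $t_{out}$ is unrestricted and $k\le(\log t_{in})^{1/2-\varepsilon}$ for a fixed $\varepsilon>0$, then a reduction to a recent algorithm for weighted set cover brings the exponential factor down to $2^{o(t_{in})}$.

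## 1 Introduction

A table with many records often has few distinct ones. This work determines how much such homogeneity helps when the table is to be anonymized optimally.

Following Sweeney [13], a matrix is *$k$-anonymous* if each of its rows occurs at least $k$ times. The k-Anonymity problem asks whether this can be achieved by suppressing at most $s$ entries. It is NP-hard for $k=3$ [10] and polynomial-time solvable for $k=2$ [2].

The parameterized analysis of the problem goes back to Evans et al. [7]. For $n$ rows, Blocki and Williams [2] gave an algorithm with exponential factor $4^n$, and a direct application of fast subset convolution [1] lowers this to $2^n$. For $m$ columns over an alphabet $\Sigma$, Bonizzoni et al. [3] obtained the factor $2^{(|\Sigma|+1)^m}$. Bredereck et al. [4] introduced the number $t_{in}$ of distinct input rows, which is at most $\min\{n,|\Sigma|^m\}$, and the number $t_{out}$ of distinct output rows. Their main theorem gives the running time
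$$O\big(nm+2^{t_{in}t_{out}}\,t_{in}(t_{out}m+t_{in}^2\log t_{in})\big).$$
The exponential factor is $2^{t_{in}^2}$ when $t_{out}$ is unrestricted. We know of no better published bound for the parameter $t_{in}$. Table 1 compares these results with ours.

**Table 1.** Running times for k-Anonymity, omitting polynomial factors.

| Parameter | Earlier bound | This paper |
|---|---|---|
| $t_{in}$ | $2^{t_{in}^2}$ [4] | $2^{t_{in}}$ |
| $t_{in},t_{out}$ | $2^{t_{in}t_{out}}$ [4] | $2^{t_{in}}$ |
| $\lvert\Sigma\rvert,m$ | $2^{(\lvert\Sigma\rvert+1)^m}$ [3] | $2^{\lvert\Sigma\rvert^m}$ |
| $t_{out},s$ | $2^{t_{out}(t_{out}+s)}$ [4] | $2^{t_{out}+s}$ |

**Our contributions.** Our main result (Theorem 1) solves k-Anonymity in $O(nm)+2^{t_{in}}(t_{in}+s)^{O(1)}$ time. Repeated rows thus cost only a polynomial factor, although an optimal solution may have to spread the copies of one row over many output rows. A variant runs in $O(nm)+3^{t_{in}+o(t_{in})}$ time and so retains the linear running time of [4] for constant $t_{in}$.

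Second, we show that lowering the base two would do the same for CNF-Sat with unrestricted clause width (Theorem 2). This holds already for binary matrices and at most two output row types.

Finally, for unrestricted $t_{out}$ and $k\le(\log t_{in})^{1/2-\varepsilon}$, we obtain a running time that is subexponential in $t_{in}$ (Theorem 3). This last result uses a theorem from a preprint of Gaspers [8], which builds on work of Koana et al. [9].

**Preliminaries and basic observations.** Suppressing an entry replaces it by a new symbol $\star$. The distinct rows of a matrix are its *row types*. As in [4], we let $t_{out}$ be an upper bound supplied with the input.

> **k-Anonymity**
> *Input:* An $n\times m$-matrix $M$ and integers $k,t_{out}\ge1$ and $s\ge0$.
> *Question:* Is there a $k$-anonymous matrix with at most $t_{out}$ row types that arises from $M$ by at most $s$ suppressions?

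We call $t_{out}$ *unrestricted* if $t_{out}=n$. We assume that $k\le n$, that $s\le nm$, and that the symbols are integers from $\{0,\dots,nm\}$. Running times refer to a RAM with words of $\Theta(t_{in}+\log(nm))$ bits. Logarithms are binary.

Write $t=t_{in}$, and identify the input row types with $T=\{1,\dots,t\}$. Let $n_i$ be the number of rows of type $i$, and let $n(X)=\sum_{i\in X}n_i$. For $S\subseteq T$, let $w(S)$ be the number of columns in which two types from $S$ differ. The function $w$ is monotone, that is, $w(S')\le w(S)$ for $S'\subseteq S$.

A *grouping* partitions the rows into *groups* of at least $k$ rows each. The *support* $\operatorname{supp}G$ of a group $G$ is the set of types occurring in it. The *cost* of a grouping is $\sum_G|G|\,w(\operatorname{supp}G)$.

An instance is a YES-instance if and only if it has a grouping with at most $t_{out}$ groups and cost at most $s$. For one direction, group the rows by their output type. For the other, suppress in each group the columns that are not constant on it.

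A group is *large* if it has more than $k$ rows. It is *pure* if its support is a single type, and *mixed* otherwise. The *incidence graph* of a grouping joins every group $G$ to the types in its support. The *weight* of the edge $\{i,G\}$ is the number of rows of type $i$ in $G$.

Our first lemma uses the classical cycle-cancelling argument for transportation problems, which is also familiar from split delivery routing [6].

**Lemma 1.** *Among the groupings with at most $t_{out}$ groups there is one of minimum cost such that*

1. *the incidence graph is a forest, and hence $\sum_G(|\operatorname{supp}G|-1)\le t-1$;*
2. *every component contains at most one large group; and*
3. *there are fewer than $2t$ groups.*

*Proof.* Minimize first the cost, then the number of edges, and then the number of large groups. Put $p_G=w(\operatorname{supp}G)$. Suppose we give the existing edges new nonnegative integer weights whose sum is $n_i$ at each type $i$ and at least $k$ at each group. This defines a grouping in which no support has grown, so each row of $G$ costs at most $p_G$.

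If there is a cycle, alternately raise and lower the weights along it until one becomes zero. All group sizes are unchanged. Thus the cost does not increase and an edge disappears, a contradiction. A forest on $t$ types and $q$ groups has at most $t+q-1$ edges, which gives the inequality in (1).

Suppose a path joins two large groups $G$ and $G'$, where $p_G\le p_{G'}$. Alternately raise and lower the weights along it, raising the edge at $G$, until a weight becomes zero or $|G'|=k$. Then $G$ gains as many rows as $G'$ loses, and all other sizes are unchanged. So the cost does not increase, and we lose an edge or a large group. This contradiction proves (2).

By (1), at most $t-1$ groups are mixed. Two pure groups of the same type could be merged at no cost, saving an edge. So at most $t$ groups are pure, which proves (3). ∎

From now on, let $Q=\min\{t_{out},2t\}$.

## 2 Parameter $t_{in}$

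In this section we prove our main result. The algorithm, outlined in Algorithm 1, has two phases. Phase 1 tabulates $w$. Phase 2 finds a cheapest forest as in Lemma 1 by dynamic programming over sets of types. We first derive the recurrences and then show how to evaluate them quickly.

> **Algorithm 1.** Outline for solving k-Anonymity.
> 1. *(Phase 1)* Find the row types, and tabulate $n(S)$ and $w(S)$ for all $S\subseteq T$.
> 2. *(Phase 2)* Initialize $f_i(\cdot,0)$ for $i\in T$, and $D(\cdot,0)$. For $q=1,\dots,Q$:
>    - compute all $g_i(\cdot,q)$ and $h(\cdot,q)$ by (R1) and (R2);
>    - compute all $f_i(\cdot,q)$ and $D(\cdot,q)$ by (R3) and (R4).
> 3. Answer YES if and only if $D(T,q)\le s$ for some $q\le Q$.

**Phase 1.** Refining a partition of the rows column by column yields the types and the numbers $n_i$ in $O(nm)$ time. Each column partitions $T$ into classes of types that carry the same symbol. In $O(tm+2^t)$ time we count, for each $Z\subseteq T$, the number $\mu(Z)$ of columns having $Z$ as a class. For nonempty $S$,
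$$w(S)=m-\sum_{Z\supseteq S}\mu(Z).$$
The fast zeta transform (see [1]) computes all these sums. Hence Phase 1 takes $O(nm+2^tt)$ time.

**Phase 2.** The edge weights of a forest as in Lemma 1 are determined by its shape and the positions of its large groups. The following definitions exploit this.

Consider a rooted tree in which every edge joins a *type node* to a *group node*, and whose type nodes are distinct elements of $T$. For a node $u$, let $X_u$ be the set of type nodes and $q_u$ the number of group nodes in the subtree rooted at $u$. The *balance* of $u$ is
$$\beta(u)=n(X_u)-kq_u.$$
For a group node $u$, let $\Gamma(u)\subseteq T$ be the set of its neighbors.

- The tree is a *branch* if its root is a type node, $\beta\ge0$ at all type nodes, and $\beta\le0$ at all group nodes. Its *price* is $k\sum_u w(\Gamma(u))$, summed over the group nodes.
- The tree is a *plan* if its root $\rho$ is a group node with $\beta(\rho)\ge0$ and the subtrees at the children of $\rho$ are branches. Its *price* is $(k+\beta(\rho))\,w(\Gamma(\rho))$ plus the prices of these branches.

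**Lemma 2.** *An instance is a YES-instance if and only if there are plans whose type sets partition $T$, which have at most $Q$ group nodes in total, and whose total price is at most $s$.*

*Proof.* For a YES-instance, take the grouping from Lemma 1. It has at most $Q$ groups. Root each component at its large group if it has one, and at an arbitrary group otherwise.

Let $u$ be a non-root node. All groups in its subtree have exactly $k$ rows, and only the parent edge of $u$ leaves this subtree. Counting rows shows that this edge has weight $\beta(u)$ if $u$ is a type, and $-\beta(u)$ if $u$ is a group. Likewise, a root $\rho$ has $k+\beta(\rho)$ rows. So the components are plans, and their total price equals the cost.

Conversely, suppose that plans as in the statement are given. Assign weight $\beta(i)$ to the parent edge of each type node $i$. Assign weight $-\beta(u)$ to the parent edge of each non-root group node $u$. These weights are nonnegative integers. For type nodes $i$ and group nodes $u$ we have
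$$\beta(i)=n_i+\sum_{v\text{ child of }i}\beta(v),\qquad \beta(u)=-k+\sum_{j\text{ child of }u}\beta(j).$$
Therefore the weights sum to $n_i$ at type $i$, to $k$ at every non-root group node, and to $k+\beta(\rho)\ge k$ at a root $\rho$. They define a grouping with at most $Q\le t_{out}$ groups in which the support of $u$ is contained in $\Gamma(u)$. By monotonicity, its cost is at most the total price. ∎

For $X\subseteq T$ and $0\le q\le Q$ we define the following values, where $\min\emptyset=\infty$.

- $f_i(X,q)$ is the least price of a branch with root $i$, type set $X$, and $q$ group nodes.
- $h(X,q)$ is the least price of a plan with type set $X$ and $q$ group nodes.
- $D(X,q)$ is the least total price of plans whose type sets partition $X$ and which have $q$ group nodes in total.

For $q=0$, the only finite values are $f_i(\{i\},0)=0$ and $D(\emptyset,0)=0$. The cheapest collection of branches with root set $S$ has price
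$$P(S,X,q)=\min\Big\{\sum_{j\in S}f_j(X_j,q_j)\ :\ X=\biguplus_{j\in S}X_j,\ \ q=\sum_{j\in S}q_j\Big\}.$$
In particular, $P(\emptyset,X,q)$ is zero for $(X,q)=(\emptyset,0)$ and infinite otherwise.

For $q\ge1$, line (R1) below defines auxiliary values $g_i$, and we claim that (R2)–(R4) hold. If the condition on the right fails, then the value is $\infty$.

$$g_i(X,q)=\min_{S\subseteq X}\big[k\,w(S\cup\{i\})+P(S,X,q-1)\big]\quad\text{if }i\notin X,\ n(X)\le kq,\tag{R1}$$

$$h(X,q)=\min_{S\subseteq X}\big[(n(X)-kq+k)\,w(S)+P(S,X,q-1)\big]\quad\text{if }n(X)\ge kq,\tag{R2}$$

$$f_i(X,q)=\min_{Y\subseteq X,\ 1\le r\le q}\big[g_i(Y,r)+f_i(X\setminus Y,q-r)\big]\quad\text{if }n(X)\ge kq,\tag{R3}$$

$$D(X,q)=\min_{Y\subseteq X,\ 1\le r\le q}\big[h(Y,r)+D(X\setminus Y,q-r)\big].\tag{R4}$$

Equation (R2) restates the definition of a plan, with $S$ as the set of children of the root. Equation (R4) splits off one plan.

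For (R3), consider a subtree that may hang below the type $i$ in a branch. It consists of a group node of nonpositive balance, with branches at its children. Thus $g_i(Y,r)$ is the least price contributed by such a subtree with type set $Y$ and $r$ group nodes. In a branch with $q\ge1$, the root has a child. Removing the subtree of this child cannot decrease the balance of the root, so what remains is a branch. Conversely, attaching such a subtree to the root of a branch with a disjoint type set changes no balance except that of the root. The result is a branch exactly when $n(X)\ge kq$. This proves (R3).

By Lemma 2, Algorithm 1 is correct.

Recurrences (R3) and (R4) are min-sum subset convolutions. The difficulty lies in (R1) and (R2). There are $3^t$ pairs $S\subseteq X$, and $w(S)$ depends on the whole set $S$. We avoid listing these pairs by treating the two recurrences as substitutions into a polynomial.

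For a commutative ring $R$, let
$$A_R=R[x_1,\dots,x_t]/(x_1^2,\dots,x_t^2),\qquad x^S=\prod_{i\in S}x_i.$$
An element of $A_R$ is stored as its $2^t$ coefficients. Multiplication in $A_R$ is subset convolution, which takes $O(2^tt^2)$ operations in $R$ by Björklund et al. [1]. We need to solve the following problem.

> **Rooted Substitution**
> *Input:* Elements $W=\sum_SW_Sx^S$ and $\varphi_1,\dots,\varphi_t$ of $A_R$.
> *Task:* Compute $W(x_1\varphi_1,\dots,x_t\varphi_t)=\sum_SW_S\prod_{i\in S}x_i\varphi_i$.

One cannot simply substitute the variables in turn, because later substitutions would alter the $\varphi_i$ already inserted. Instead, we factor the substitution into one-variable substitutions, in the way Gaussian elimination factors a matrix. A related vertex-by-vertex use of subset convolution, for counting biconnected subgraphs, is folklore in competitive programming.

**Lemma 3.** *Rooted Substitution can be solved with $O(2^tt^6)$ additions, subtractions, and multiplications in $R$.*

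*Proof.* Let $R'=R[\tau]/(\tau^{t+1})$ and $A'=A_{R'}$. Call $\psi\in A'$ *normal* if $\psi\in1+\tau A'$. Such an element has the normal inverse $\sum_{a=0}^t(1-\psi)^a$, which can be computed with $O(t)$ multiplications in $A'$.

For normal $\psi_1,\dots,\psi_t$ we have $(x_i\psi_i)^2=0$. Hence $x_i\mapsto x_i\psi_i$ defines an $R'$-algebra endomorphism of $A'$, which we call a *scaling*. Scalings map normal elements to normal elements. We show that any scaling $\sigma$ can be applied to an element of $A'$ with $O(t^2)$ ring operations in $A'$.

First let $\psi$ be normal and free of $x_j$. Let $E_{j,\psi}$ be the scaling that sends $x_j$ to $x_j\psi$ and fixes the other variables. If $U_0$ and $U_1$ are free of $x_j$, then
$$E_{j,\psi}(U_0+x_jU_1)=U_0+x_j\psi U_1.$$
So applying $E_{j,\psi}$ takes one multiplication. Since $\psi U_1$ and $\psi^{-1}$ are free of $x_j$, the same formula shows that $E_{j,\psi^{-1}}$ is the inverse of $E_{j,\psi}$.

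Starting with $\sigma_0=\sigma$, we construct scalings $\sigma_j$ that fix $x_1,\dots,x_j$. Suppose that $\sigma_{j-1}$ is given by $\sigma_{j-1}(x_i)=x_i\psi_i$. Delete from $\psi_j$ all monomials containing $x_j$. This preserves both normality and the product $x_j\psi_j$. Put
$$E_j=E_{j,\psi_j},\qquad \sigma_j=E_j^{-1}\circ\sigma_{j-1}.$$
Then the following hold.

- For $i<j$, both $\sigma_{j-1}$ and $E_j^{-1}$ fix $x_i$, and hence so does $\sigma_j$.
- We have $\sigma_j(x_j)=E_j^{-1}(E_j(x_j))=x_j$.
- For $i>j$, we have $\sigma_j(x_i)=x_iE_j^{-1}(\psi_i)$, and $E_j^{-1}(\psi_i)$ is normal.

So $\sigma_j$ is as required. Computing its description takes one inversion and at most $t$ multiplications. Since $\sigma_t$ is the identity, $\sigma=E_1\circ\dots\circ E_t$. Applying $\sigma$ now takes $t$ further multiplications, which proves the claim.

Finally, let $\sigma(x_i)=x_i(1+\tau\varphi_i)$ and compute
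$$\sigma\Big(\sum_SW_S\,\tau^{t-|S|}x^S\Big)=\sum_SW_S\,\tau^{t-|S|}x^S\prod_{i\in S}(1+\tau\varphi_i).$$
The coefficient of $\tau^t$ is $\sum_SW_S\prod_{i\in S}x_i\varphi_i$, the desired output. Each of the $O(t^2)$ operations in $A'$ takes $O(2^tt^2)$ operations in $R'$, and each of those takes $O(t^2)$ operations in $R$. ∎

To *truncate* a value means to replace it by $\infty$ if it exceeds $s$. All summands in the recurrences are nonnegative, so the truncated tables can be computed from truncated tables.

**Lemma 4.** *Let $q\le Q$ and $c:2^T\to\{0,\dots,s,\infty\}$. Given the truncated tables $f_j(\cdot,r)$ for $j\in T$ and $r\le q$, the truncations of*
$$\min_{S\subseteq X}\,[c(S)+P(S,X,q)]$$
*can be computed for all $X\subseteq T$ in total time $2^t(t+s)^{O(1)}$.*

*Proof.* Let $K=t^t(q+1)^t+1$ and $R=(\mathbb Z/K\mathbb Z)[y,z]/(y^{q+1},z^{s+1})$. An operation in $R$ takes $(t+s)^{O(1)}$ time. With the convention $z^\infty=0$, put
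$$W=\sum_Sz^{c(S)}x^S,\qquad F_j=\sum_{Y\subseteq T}\sum_{r=0}^qy^rz^{f_j(Y,r)}x^Y.$$
A branch contains its root, so $F_j=x_j\varphi_j$ for an element $\varphi_j$ that can be read off from $F_j$. Compute $W(F_1,\dots,F_t)$ by Lemma 3.

Products of overlapping monomials vanish in $A_R$. Hence, for $e\le s$, the coefficient of $x^Xy^qz^e$ counts, modulo $K$, the tuples $(S,(X_j,q_j)_{j\in S})$ with
$$X=\biguplus_{j\in S}X_j,\qquad q=\sum_{j\in S}q_j,\qquad e=c(S)+\sum_{j\in S}f_j(X_j,q_j).$$
Such a tuple is determined by the numbers $q_j$ and the map $X\to T$ that sends each element of $X_j$ to $j$. So the count is less than $K$, and the coefficient is nonzero exactly when a tuple exists. The answer for $X$ is the least $e$ with a nonzero coefficient, or $\infty$ if there is none. ∎

We can now bound the running time of Algorithm 1.

**Theorem 1.** *k-Anonymity can be solved deterministically*

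- *(a) in $O(nm)+2^{t_{in}}(t_{in}+s)^{O(1)}$ time, and*
- *(b) in $O(nm)+3^{t_{in}+O(\sqrt{t_{in}}\log t_{in})}$ time.*

*Proof.* Correctness and the time for Phase 1 were established above. It remains to implement one of the $Q\le2t$ rounds of Phase 2.

(a) We use truncated tables. For (R1), apply Lemma 4 with $q-1$ in place of $q$, once for each $i$. Here $c(S)$ is the truncation of $k\,w(S\cup\{i\})$.

In (R2), the factor in front of $w(S)$ is at least $k\ge1$, so only sets with $w(S)\le s$ matter. For each $v\in\{0,\dots,s\}$, apply Lemma 4 with $c(S)=0$ if $w(S)=v$ and $c(S)=\infty$ otherwise. For every $X$ with $n(X)\ge kq$, add $(n(X)-kq+k)v$ to the result and minimize over $v$.

Recurrences (R3) and (R4) require $O(t^2)$ min-sum subset convolutions with values in $\{0,\dots,s,\infty\}$. Each takes $2^t(t+s)^{O(1)}$ time [1].

(b) We tabulate $P(S,X,q-1)$ for all $S\subseteq X$ at the start of round $q$. After that, (R1)–(R4) can be evaluated directly in $3^tt^{O(1)}$ time. For $S\ne\emptyset$, splitting off a branch with the fewest types gives
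$$P(S,X,p)=\min\big[f_j(Y,r)+P(S\setminus\{j\},X\setminus Y,p-r)\big].$$
The minimum ranges over $j\in S$, $0\le r\le p$, and $Y\subseteq X$ with $Y\cap S=\{j\}$ and $|Y|\le t/|S|$. We evaluate this in order of increasing $|S|$.

In every triple $(S,X,Y)$ that occurs, one of $S$ and $Y$ has at most $\sqrt t$ elements. There are $t^{O(\sqrt t)}$ choices for that set. There are at most $3^t$ choices for the other set together with its superset $X$. The bound follows. ∎

We have $t_{in}\le|\Sigma|^m$. Moreover, YES-instances satisfy $t_{in}\le t_{out}+s$, because every input type either appears unchanged in the output or suffers a suppression [4]. This gives the last two rows of Table 1.

**Corollary 1.** *k-Anonymity can be solved in $2^{|\Sigma|^m}(nm)^{O(1)}$ time and in $O(nm)+2^{t_{out}+s}(t_{out}+s)^{O(1)}$ time.*

Let us compare Theorem 1 with the algorithm of Bredereck et al. [4]. They enumerate all $2^{t_{in}t_{out}}$ possible incidence graphs and solve a minimum cost flow problem for each. Restricting the enumeration to forests would leave $2^{O(t_{in}\log t_{in})}$ candidates. The balances replace both the enumeration and the flow computation by a dynamic program, and Lemma 3 lowers its base to two. The case $t_{out}=1$ is trivial. For every $t_{out}\ge2$, their exponential factor is at least $4^{t_{in}}$, so already part (b) improves on their bound.

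## 3 Parameter $n$

In this section we give evidence that the base two cannot be lowered, even for the larger parameter $n\ge t_{in}$.

The subexponential algorithms found in 2026 for formulas of bounded clause width (see [8]) rule out the Strong Exponential Time Hypothesis as a basis for such a result. We therefore reduce from the problem without a width bound.

> **CNF-Sat**
> *Input:* A CNF formula with $N$ variables and $\ell$ clauses of arbitrary width.
> *Question:* Is the formula satisfiable?

The hypothesis that CNF-Sat has no $(2-\varepsilon)^N\ell^{O(1)}$-time algorithm for any $\varepsilon>0$ appears in Cygan et al. [5]. It remains open after those developments [11, Section 1.2].

**Theorem 2.** *Suppose that, for some $\varepsilon>0$, k-Anonymity on binary matrices with $n=2k$ rows and unrestricted $t_{out}$ can be solved in $(2-\varepsilon)^n(nm)^{O(1)}$ time. Then CNF-Sat can be solved in $(2-\varepsilon')^N\ell^{O(1)}$ time for some $\varepsilon'>0$.*

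Since $n=2k$ permits at most two groups, the same holds for $t_{out}=2$.

*Proof.* Let the assumed running time be $O((2-\varepsilon)^n(nm)^c)$. Choose a rational $\delta\in(0,1/2)$ with $(2-\varepsilon)2^{cH(\delta)}<2$, where $H$ is the binary entropy function. We may assume that $N$ is large and even, that $\ell\ge1$, and that no clause mentions a variable twice. Let $V$ be the set of variables, and let $d=\lfloor\delta N\rfloor\ge1$.

*Shortening the clauses.* We use Schuler's width reduction [12]. While some clause has more than $d$ literals, select $d$ of them and branch into two cases. In the first, replace the clause by the disjunction of the selected literals. In the second, set them all to false and simplify. The formula is satisfiable if and only if one of the two resulting formulas is.

A path in the search tree takes the first case at most $\ell$ times and the second at most $N/d$ times. We obtain at most $(\ell+1)^{N/d}=(\ell+1)^{O(1/\delta)}$ formulas, each with at most $\ell$ clauses of width at most $d$. We continue to regard them as formulas over $V$.

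*Balancing.* For each formula and each $j\in\{0,\dots,N\}$, form a copy in which the first $j$ variables are negated. Suppose a satisfying assignment has $p$ true variables. As $j$ grows, the number of true variables in the corresponding assignment moves from $p$ to $N-p$ in steps of $\pm1$. It therefore equals $N/2$ for some $j$. So it suffices to decide, for each copy, whether it has a satisfying assignment with exactly $N/2$ true variables.

*The matrix.* Fix one copy. Let $U(S)$ be the number of clauses that are falsified when exactly the variables in $S$ are true. The indicator that a given clause is falsified is a multilinear polynomial of degree at most $d$ with coefficients in $\{0,\pm1\}$. Hence we can compute integers $\alpha_Z$ with $|\alpha_Z|\le\ell$ and
$$U(S)=\sum_{Z\subseteq S,\ |Z|\le d}\alpha_Z.$$
The matrix has one row for each variable and two further rows $a$ and $b$. For each $Z\subseteq V$ with $|Z|\le d$, it has $\ell-\alpha_Z$ columns *labeled* $Z$. These have a 1 in the rows $Z\cup\{b\}$ and a 0 elsewhere. Put
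$$k=N/2+1,\qquad B=\ell\sum_{j=0}^d\binom{N/2}{j},\qquad s=nm-kB.$$
For $|S|=N/2$, exactly $B-U(S)$ columns have a label contained in $S$. In particular $m\ge B-\ell\ge B/2$, so $s\ge0$. The matrix is a YES-instance exactly when some grouping leaves at least $kB$ entries unsuppressed.

If $|S|=N/2$ and $U(S)=0$, take the groups $S\cup\{b\}$ and $(V\setminus S)\cup\{a\}$. The second group is constant on $B$ columns, as required.

Conversely, suppose a grouping leaves at least $kB$ entries unsuppressed. Every column has a 1 in row $b$ and has at most $d+1<k$ ones. So no column is constant on the group $G$ containing $b$. Since $B>0$, there is a second group, and both groups have exactly $k$ rows. A column is constant on the second group only if it is zero there, which means that its label is contained in $G\cap V$. Extend $G\cap V$ to a set $S\subseteq V$ of size $N/2$. Then $kB\le k(B-U(S))$, and hence $U(S)=0$.

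Finally, $m\le2\ell\cdot2^{H(\delta)N}$ and $n=N+2$. We may assume $c\ge1$ and $\varepsilon\le1$. Constructing and solving all instances then takes $\big((2-\varepsilon)2^{cH(\delta)}\big)^N(N\ell)^{O(1)}$ time, which proves the theorem. ∎

## 4 Parameters $t_{in}$ and $k$

The reduction in Section 3 makes $k$ linear in the number of rows. This suggests looking at small $k$, where we can indeed go below base two. We use the weighted version, due to Gaspers, of an algorithm by Koana et al. [9].

**Proposition 1 ([8, Theorem 56]).** *Let $\mathcal F$ be a family of subsets of an $N$-element universe, each of size at most $d$ and with a weight in $\{0,\dots,W\}$. If $\kappa=d/\sqrt{\log N}\le1/3$, then the least weight of a cover can be computed deterministically in $2^{O(\kappa\log(1/\kappa)N)}\operatorname{poly}(N,|\mathcal F|,W)$ time.*

Taking the rows as the universe would give a bound in terms of $n$. To obtain a bound in terms of $t_{in}$, we represent the rows in mixed groups by a nearly linear number of tokens.

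**Theorem 3.** *For every fixed $\varepsilon\in(0,1/4]$, k-Anonymity with unrestricted $t_{out}$ and $k\le(\log t_{in})^{1/2-\varepsilon}$ can be solved deterministically in*
$$O(nm)+2^{O(t_{in}/(\log t_{in})^{\varepsilon/3})}\,m^{O(1)}$$
*time.*

*Proof.* By Theorem 1(b), we may assume that $t$ is large. Determine the types and their multiplicities in $O(nm)$ time. Values of $w$ are computed directly when they are needed.

*A convenient solution.* Take the grouping from Lemma 1. Sort the rows of each group by type, and cut them into consecutive blocks of between $k$ and $2k-1$ rows. This increases neither the cost nor $\sum_G(|\operatorname{supp}G|-1)$. We obtain an optimal grouping $\mathcal G$ in which all groups have fewer than $2k$ rows, and the supports of the mixed groups have total size at most $2t$.

Let $\lambda=\lceil\log(2k)\rceil=O(\log\log t)$ and $L=\lceil(\log t)^{\varepsilon/2}\rceil$. For $i\in T$ and $0\le b<\lambda$, let $u_{ib}$ count the mixed groups of $\mathcal G$ in which the number of rows of type $i$ has a 1 in binary position $b$. Then $\sum_{i,b}u_{ib}\le2\lambda t$.

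We try all nonnegative integer vectors $(c_{ib})$ with sum at most $r=\lfloor2\lambda t/L\rfloor$. One of them is the *correct* vector $c_{ib}=\lfloor u_{ib}/L\rfloor$. The number of vectors is
$$\binom{\lambda t+r}{r}=2^{O(\lambda t\log L/L)}.$$

*The set system.* Fix a vector. For each pair $(i,b)$, the universe contains $Lc_{ib}$ *mandatory* and $L$ *optional* tokens, all of *type* $i$ and *value* $2^b$. It also contains one marker $e_i$ for each type $i$. Its size $N$ satisfies $t\le N\le(2\lambda+L\lambda+1)t$. There are two kinds of sets.

- A *group set* is a set of tokens whose total value $v$ satisfies $k\le v<2k$. It costs $v\,w(S)$, where $S$ is the set of types of its tokens.
- A *closing set* consists of $e_i$ and a set $Z$ of optional tokens of type $i$. We require that the total value $v$ of the tokens of type $i$ outside $Z$ satisfies $n_i-v=0$ or $n_i-v\ge k$. It costs zero.

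Every partition of the universe into such sets yields a grouping of the same cost. Indeed, the partition contains exactly one closing set for each type. Replace each token in a group set by as many rows of its type as its value specifies. The condition on the closing set ensures that there are enough rows of type $i$, and that the remaining ones, if any, can form a pure group.

For the correct vector, $\mathcal G$ yields a partition of the same cost. Use all mandatory tokens and $u_{ib}-Lc_{ib}$ optional tokens of each pair $(i,b)$, and distribute them to the mixed groups according to the binary expansions. Put the unused optional tokens of type $i$ together with $e_i$. This is a closing set, because the number of rows of type $i$ in pure groups of $\mathcal G$ is zero or at least $k$.

Hence the optimal cost equals the least cost of a partition, minimized over all vectors.

*From partitions to covers.* Every partition costs less than $C=2kmN+1$. Give each set $F$ the weight $C|F|$ plus its cost. A partition then has weight $CN$ plus its cost, while every other cover has weight at least $C(N+1)$. So the least weight of a cover reveals whether a partition exists, and also its least cost.

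*Running time.* All sets have size at most $\max\{2k,L\lambda+1\}$. For large $t$, this is at most $d=\lceil2(\log t)^{1/2-\varepsilon}\rceil$. The family and its weights can be listed in $N^{O(d)}m$ time. We have $\kappa=\Theta((\log t)^{-\varepsilon})$, so Proposition 1 applies. Both $\kappa\log(1/\kappa)N$ and $\lambda t\log L/L$ are
$$O\big(t(\log\log t)^2/(\log t)^{\varepsilon/2}\big),$$
which gives the claimed bound. ∎

In particular, for every constant $k$ and unrestricted $t_{out}$, the running time is $O(nm)+2^{o(t_{in})}m^{O(1)}$.

## 5 Conclusion

We reduced the exponential factor for k-Anonymity from $2^{t_{in}t_{out}}$ to $2^{t_{in}}$, and showed that a smaller base would carry over to CNF-Sat. Phase 2 uses only that $w$ is monotone and takes nonnegative integer values. It therefore applies to any other per-row cost with these properties, once that cost has been tabulated.

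Three questions remain open. Can the two parts of Theorem 1 be combined into a running time of $O(nm)+2^{t_{in}+o(t_{in})}$? Can the base two be reached in polynomial space? And for how large a value of $k$ is subexponential time possible? Theorems 2 and 3 leave the range from about $\sqrt{\log t_{in}}$ up to linear in $t_{in}$ unresolved.

## References

1. A. Björklund, T. Husfeldt, P. Kaski, and M. Koivisto. Fourier meets Möbius: fast subset convolution. In *Proc. STOC*, 2007.
2. J. Blocki and R. Williams. Resolving the complexity of some data privacy problems. In *Proc. ICALP*, 2010.
3. P. Bonizzoni, G. Della Vedova, R. Dondi, and Y. Pirola. Parameterized complexity of k-anonymity: hardness and tractability. In *Proc. IWOCA*, 2010.
4. R. Bredereck, A. Nichterlein, R. Niedermeier, and G. Philip. The effect of homogeneity on the complexity of k-anonymity. In *Proc. FCT*, 2011.
5. M. Cygan, H. Dell, D. Lokshtanov, D. Marx, J. Nederlof, Y. Okamoto, R. Paturi, S. Saurabh, and M. Wahlström. On problems as hard as CNF-SAT. *ACM Transactions on Algorithms*, 12(3), 2016.
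6. M. Dror and P. Trudeau. Split delivery routing. *Naval Research Logistics*, 37(3), 1990.
7. P. A. Evans, T. Wareham, and R. Chaytor. Fixed-parameter tractability of anonymizing data by suppressing entries. *Journal of Combinatorial Optimization*, 18(4), 2009.
8. S. Gaspers. A refutation of #ETH via Ring CSPs, and its algorithmic consequences. arXiv:2612.34699, 2026.
9. T. Koana, S. Kumabe, and J. Nederlof. Subexponential-time algorithms for k-Set Cover and Hamiltonicity via containers. arXiv:2612.05927, 2026.
10. A. Meyerson and R. Williams. On the complexity of optimal k-anonymity. In *Proc. PODS*, 2004.
11. MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, and J. Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.
12. R. Schuler. An algorithm for the satisfiability problem of formulas in conjunctive normal form. *Journal of Algorithms*, 54(1), 2005.
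13. L. Sweeney. k-anonymity: a model for protecting privacy. *International Journal of Uncertainty, Fuzziness and Knowledge-Based Systems*, 10(5), 2002.
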